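# Supermodularity in Dynamic Programming: Undecidability for Polyhedral Structures and a Polynomial-Time Test for Stock–Activity Systems

Claude

*Autonomous unpublished manuscript*

This paper asks when the coefficient matrices of a dynamic program guarantee supermodular value functions for every horizon, all right-hand sides and all separable concave piecewise-linear rewards, random or not. For polyhedral constraints and linear dynamics, we prove that the question is undecidable, already with seven state variables and two types of period. With one type of period and one decision variable, it is undecidable whether two given directions are complements. We then solve both problems for stock–activity systems, in which continuous, individually bounded activities move the state along fixed vectors. We give a necessary and sufficient condition for two directions to be complements. It remains necessary for stationary discounted problems with i.i.d. events, and it can be tested in polynomial time for rational input. We apply it to multi-period assemble-to-order systems.

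*Key words:* supermodularity, dynamic programming, substitutes and complements, undecidability, assemble-to-order

## 1. Introduction

Many structural results in inventory theory, revenue management and queueing control come from showing that a value function is supermodular, possibly after a change of variables. The resources of the system are then complements, and this is the usual route to monotone optimal policies. Such results are most useful when they depend only on the design of the system, and not on its prices or demands. We would therefore like to recognize the designs for which they hold.

Consider a recursion whose steps have the form

$$g(t)=h(t)+\max\{r(x)+\hat g(Cx+Dt+\xi):\ Ax+Bt\le c\}. \tag{1}$$

Here $t\in\mathbb R^m$ is the state, $x$ is the decision, and $\hat g$ is the expected value from the next period on. We call $(A,B,C,D)$ the *type* of the period. The *data* are the vectors $c,\xi$ and the rewards $h,r$, which are separable, concave and piecewise linear. The data may be random.

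A single optimization step is well understood. It preserves supermodularity when the graph of the feasible set is a sublattice (Topkis 1998). For polyhedra with arbitrary right-hand sides, this requires a *lattice-matrix*: each row has at most one positive and at most one negative entry. Chen, Long and Qi (2021) identify the weakest possible requirements for several classes of objectives. For linear objectives, their answer is the following.

**Theorem 1** (Chen, Long and Qi 2021, Theorems 10 and 11) *The function $t\mapsto\max\{r^Tx:Ax+Bt\le c\}$ is supermodular for all $r$ and $c$ for which it is well defined if and only if the following holds. For every set $I$ of $\operatorname{rank}(A)+1$ rows with $\operatorname{rank}(A_I)=\operatorname{rank}(A)$, if $B_I\beta$ lies in the column space of $A_I$, then so does $B_I\beta^+$.*

One-step conditions do not settle the dynamic question. The function $\hat g$ is not linear, so Theorem 1 cannot be iterated. Preservation of all concave supermodular functions asks too much, because a recursion only meets the functions that it generates. We study those functions directly and prove three results.

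(a) No algorithm decides from the types whether all value functions are supermodular.

(b) Suppose that $D=I$ and that the constraints are bounds on the individual decisions. Then two directions are complements exactly when a sign condition holds on a set of vectors determined by $C$. If it fails, there is a stationary counterexample with i.i.d. events.

(c) The set in (b) has an explicit description for every $C$, and the sign condition can be tested in polynomial time.

Table 1 summarizes these results. The test in (c) covers all horizons at once, whereas the algorithm of Chen, Long and Qi for the one-step condition takes exponential time.

| Structure | Question | Answer |
|---|---|---|
| Two types, seven state variables | Supermodularity | Undecidable (Theorem 2) |
| One type, one decision variable | Complementarity of two directions | Undecidable (Theorem 3) |
| $D=I$, bounds on decisions | Either question | Exact condition (Theorems 4–6), polynomial time (Theorem 7) |

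**Table 1** Recognizing complementarity for all horizons and all data.

Exact conditions in the literature mostly concern static problems. Gale and Politof (1981) and Granot and Veinott (1985) treat network flows, Long et al. (2024) treat recourse functions, and Zhou et al. (2026) treat interdiction. For dynamic problems, sufficient conditions are known for queueing networks (Weber and Stidham 1987, Glasserman and Yao 1994), two-dimensional models (Morton 2006, Chen et al. 2013), lost-sales models (Zipkin 2008) and assemble-to-order (ATO) M systems (Nadar et al. 2014). Undecidability is known for other questions about linear control, including reachability with nonconvex control sets (Fijalkow et al. 2019) and stability of model predictive control (Löfberg 2026). Those results concern trajectories. Ours concern the shape of the value function of a convex problem.

Our proofs borrow several ideas. Reading complementarity from the normals of the creases of a polyhedral function is the viewpoint of Baldwin and Klemperer (2019). Coding a computation by shifted digit strings is familiar from Jones and Matijasevič (1984). The density argument for Theorem 5 is a variant of the classical construction of a Möbius net.

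Section 2 presents the undecidability results. Section 3 solves stock–activity systems, and Section 4 applies the solution to ATO systems. Section 5 discusses extensions and open cases. All proofs are in the appendix.

**Notation and convention:** We write $C_j$ for the $j$th column of $C$, $e_i$ for a unit vector, and $a^+=\max\{a,0\}$. For sets of vectors, $Y-Y'$ is the set of differences and $\mathbb RY$ is the set of real multiples. Piecewise-linear functions have finitely many pieces. Inputs to algorithms are rational and written in binary.

## 2. Main Results for General Structures

A *structure* is a finite list of types with a common state space $\mathbb R^m$.

**Definition 1** The *value functions* of a structure form the smallest set that contains $0$, is closed under nonnegative linear combinations, and is closed under the step $\hat g\mapsto g$ in (1). The step may use any listed type and any data for which the maximum is finite for all $t$.

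Directions $p,q\in\mathbb R^m$ are *complements* if every value function satisfies

$$g(t+\lambda p)+g(t+\mu q)\le g(t)+g(t+\lambda p+\mu q)\qquad\text{for all }t\text{ and all }\lambda,\mu\ge0. \tag{2}$$

They are *substitutes* if $p$ and $-q$ are complements. The structure is *supermodular* if all its value functions are supermodular, that is, if $e_i$ and $e_k$ are complements for all $i\ne k$.

Nonnegative combinations represent expectation and discounting. The definition therefore covers every finite scenario tree, with arbitrary dependence over time.

**Theorem 2** *It is undecidable whether a given structure is supermodular. This holds for structures with $m=7$ and two types, each with two decision variables. It also holds if only deterministic problems are admitted.*

The proof follows the hyperplanes along which a value function bends. A crease with normal $e_2-\alpha e_1$, where $\alpha\ge0$, is compatible with supermodularity and stores the number $\alpha$. One type of period appends digits to stored numbers. The other multiplies two of them and compares the product with a third. Supermodularity fails exactly when the comparison certifies a halting computation of a given Turing machine.

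**Remark 1** The counterexamples use nonlinear rewards only through terms $-|t_i|$ for three coordinates. Each equals $\max\{x:x\le t_i,\ x\le -t_i\}$. With three more decision variables, Theorem 2 therefore holds for linear rewards.

The usual way to prove supermodularity is to find a stronger property that each step preserves. The reduction limits every method of this kind.

**Corollary 1** *No algorithm enumerates exactly the supermodular structures. Hence every sound system of mechanically checkable certificates fails to certify some supermodular structure.*

For a given pair of directions, a much simpler model is already undecidable. Consider one stock $t_0$ whose replenishment is limited by a capacity and by an autoregressive supply:

$$x\le c_1,\qquad x\le \ell^Tz+c_2,\qquad (t_0,z)\longmapsto(t_0+x,\ Mz)+\xi. \tag{3}$$

**Theorem 3** *Given $M,\ell,p,q$, it is undecidable whether $p$ and $q$ are complements for the structure with the single type (3).*

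## 3. Main Results for Stock–Activity Systems

A *stock–activity system* is given by a matrix $C\in\mathbb R^{m\times n}$. One unit of activity $j$ adds $C_j$ to the vector of stocks, and (1) becomes

$$g(t)=h(t)+\max\{r(x)+\hat g(t+Cx+\xi):\ \underline c\le x\le\overline c\}. \tag{4}$$

The entries of $C$ may have either sign. Activities can thus represent ordering, selling, assembly, disassembly and transshipment.

**Definition 2** The *eliminant* of $b,b'\in\mathbb R^m$ at activity $j$ is $(C_j^Tb')b-(C_j^Tb)b'$. The *elimination closure* $\mathcal E=\mathcal E(C)$ is the smallest set that contains $e_1,\dots,e_m$ and is closed under real multiples and eliminants.

Arbitrary scenario trees give a counterexample a great deal of freedom, so we also consider a narrow class of problems. A *stationary problem* has a discount factor $\gamma\in(0,1)$ and i.i.d. events. With probability $\pi_k$, up to $d_k$ units of a column $a_k$ of $C$ are offered at the unit reward $r_k$. With probability $\pi_0>0$, nothing is offered. The optimal discounted value satisfies

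$$g(t)=h(t)+\gamma\pi_0\,g(t)+\sum_{k=1}^N\pi_k\max_{0\le x\le d_k}\{r_kx+\gamma g(t+xa_k)\}. \tag{5}$$

**Theorem 4** *Fix $C$, $p$, $q$ and $\gamma\in(0,1)$. The following statements are equivalent.*

- **S1.** *The directions $p$ and $q$ are complements.*
- **S2.** *$(b^Tp)(b^Tq)\le0$ for every $b\in\mathcal E(C)$.*
- **S3.** *Inequality (2) holds for every stationary problem with discount factor $\gamma$.*

*The equivalence also holds when stocks must be nonnegative.*

In the last statement, we add the constraint $t+Cx\ge0$, assume $\xi\ge0$ and $\underline c\le0\le\overline c$, and require (2) only at nonnegative points.

**Example 1.** Let $m=2$, and let each column of $C$ be nonnegative or nonpositive. An eliminant at a nonzero column is orthogonal to that column, so $b_1b_2\le0$ on $\mathcal E$. This recovers the two-resource complementarity found by Morton (2006) and Chen et al. (2013).

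In general $\mathcal E$ contains infinitely many directions, so S2 is not yet a test. We now describe $\mathcal E$. Rescaling a column does not change it, so we delete zero columns and keep one column from each parallel class.

Stock $i$ *touches* activity $j$ if $C_{ij}\ne0$. The system is *connected* if this bipartite graph is connected. The set $\mathcal E$ is the union of the corresponding sets for the connected components, because an eliminant of vectors from different components is a multiple of one of them. A *junction* is a stock that touches at least three activities.

**Theorem 5** *If a connected system has a junction, then the topological closure of $\mathcal E$ is the union of the coordinate axes and the hyperplanes $H_j=\{b:C_j^Tb=0\}$, $j=1,\dots,n$.*

Now consider a connected system with $n\ge1$ and no junction. Regard the activities as vertices, and each stock that touches two activities as an edge. Choose a spanning tree, and rescale the columns so that the two nonzero entries in the row of each tree edge sum to zero.

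Orient each edge $i$, say from $j$ to $k$. Let $b_i$ be the multiple of $e_i$ with $C^Tb_i=e_j-\kappa_ie_k$, so that $\kappa_i=1$ on the tree. Define $y_1,\dots,y_n\in\mathbb R^m$ by $y_1=0$ and $y_k=y_j+b_i$ along tree edges. Let $\Gamma$ be the group generated by the affine maps

$$\phi_i(z)=y_j+b_i+\kappa_i(z-y_k).$$

Each member of $\Gamma$ has the form $z\mapsto\kappa z+w$, and we call $\kappa$ its *ratio*.

Let $\mathcal E_1$ consist of the multiples of unit vectors and of eliminants of two unit vectors. For $j\ge1$, let $Y_j$ be the orbit of $y_j$ under $\Gamma$. Let $Y_0$ be the union of the orbits of the points $y_j+b$ with $b\in\mathcal E_1$ and $C^Tb=e_j$. When $n\ge3$, add to $Y_0$ the fixed points of all members of $\Gamma$ whose ratio is not $1$. Put $Y=Y_0\cup\dots\cup Y_n$.

**Theorem 6** *For a connected system without a junction, $\mathcal E=\mathbb R(Y-Y)$ if $n\ge3$, and $\mathcal E=\mathcal E_1\cup\mathbb R(Y_0-Y)$ if $n\in\{1,2\}$.*

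For pairs of activities, these two descriptions lead back to the condition of Topkis.

**Corollary 2** *Let the system be connected with $\operatorname{rank}(C)\ge3$.*

1. *If it has a junction, no two linearly independent directions are complements.*
2. *If $C$ becomes a lattice-matrix after reversing some columns, every two distinct columns are complements or substitutes. Otherwise no two distinct columns are.*

For arbitrary directions, we use the following procedure.

**Algorithm 1:** Test for complementarity

**Input:** $C$, $p$, $q$.

1. Remove zero and repeated parallel columns, and split the system into components. Restrict $p$ and $q$ to each component in turn.
2. Check the inequality in S2 on the finitely many lines of $\mathcal E_1$.
3. If the component has a junction, check it on each $H_j$.
4. If the component has activities but no junction, check it on the differences in Theorem 6, using the finite representation in the appendix.

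**Output:** "complements" if every check succeeds, and "not complements" otherwise.

**Theorem 7** *For rational $C,p,q$, Algorithm 1 is correct and can be implemented in polynomial time. In particular, supermodularity of a stock–activity system is decidable in polynomial time.*

Step 4 can require deciding whether an interval contains a power of a given rational number. The running time there relies on Baker's theory of linear forms in logarithms.

## 4. An Application to ATO Systems

In this section $A\ge0$ is the bill-of-materials matrix, with a row for each component and a column for each product. Every component can be ordered. The multi-period model is the stock–activity system $C=(I\,|\,{-A})$ with nonnegative stocks.

Its data include convex inventory costs. We also consider the following stationary model, which has only linear terms:

$$g(t)=\max_{y\ge t}\Big\{-c^T(y-t)+\mathbb E\max\{\tilde r^Tv+\gamma g(y-Av):0\le v\le\tilde d,\ Av\le y\}\Big\}. \tag{6}$$

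The prices and demands $(\tilde r,\tilde d)$ are nonnegative, finitely supported and i.i.d. over time.

**Theorem 8** *Consider a connected ATO system with at least three components. If all products that use two or more components have proportional bills of materials, the system is supermodular. Otherwise no two components are complements, and no two are substitutes. In that case, if each component is also sold alone, counterexamples exist in model (6) for every $\gamma\in(0,1)$.*

We compare this with the one-period results of Chen, Long and Qi (2021).

- **M system.** One product uses all components, and each other product uses one. The one-period complementarity persists for every horizon.

- **W system.** The products are $e_1+e_3$ and $e_2+e_3$. Components 1 and 3 are complements in one period, but not in the dynamic model. Successive eliminations give $e_1-e_3$, $e_2-e_3$, $e_1-e_2$ and $e_1-e_2+e_3$, and the last vector violates S2.

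- **Binary chained system.** All components are complements in one period. If the system is connected and has two different multi-component bills of materials, no pair remains so in the dynamic model.

- **Ring without replenishment.** Here $C=-A$, and product $j$ uses one unit each of components $j$ and $j+1$ modulo $m\ge3$. There is no junction. For even $m$, reverse the sign of every second stock. By Theorem 6, each member of $\mathcal E$ is then a multiple of a vector whose entries lie in a set of two consecutive integers. Components at odd distance are therefore complements, and those at even distance are substitutes. For odd $m$, eliminating along the two arcs between any two components gives opposite signs, so neither relation holds.

## 5. Extension and Conclusion

No algorithmically checkable condition characterizes supermodularity for general polyhedral structures. For stock–activity systems, there is an exact condition for every pair of directions, and it can be checked in polynomial time.

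Inequality (2) passes to pointwise limits. The positive results therefore extend to general concave rewards, general distributions and infinite horizons whenever the value function is a limit of those in Definition 1.

Our results concern guarantees over all data, and particular prices or demands may give more structure. Two cases remain open. Theorem 2 uses two types and Theorem 3 concerns one pair of directions, so we have not settled supermodularity for a single type. Theorem 4 uses divisible batches, so it does not settle integer models with unit arrivals.

## Appendix

We identify a vector $b$ with the linear form $b^Tt$. A finite concave function has *creases in* a set $\mathcal N$ of forms if it is affine on each cell of a finite arrangement of hyperplanes, each of which is a level set of a member of $\mathcal N$. This property is preserved by nonnegative combinations. An affine substitution replaces each form by its composition with the linear part of the substitution. Forms that become zero can be dropped.

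**Lemma 1** *Let $f(t,x)$, with $x$ scalar, have creases in $\mathcal N$. Let $g(t)$ be its supremum over $x$ subject to finitely many linear inequalities that involve $x$, have linear parts in $\mathbb R\mathcal N$, and are feasible for every $t$. If $g$ is finite somewhere, it is finite everywhere. Its creases are then among the forms of $\mathcal N$ free of $x$ and the combinations of two forms of $\mathcal N$ in which $x$ cancels.*

**Proof.** The first claim holds because $g$ is concave and never $-\infty$. Since $f$ is Lipschitz, we may replace each constraint by subtracting a large multiple of its violation. So assume there are no constraints.

Write the hyperplanes of $f$ that involve $x$ as graphs $x=\tau_k(t)$. Cut the $t$-space by the remaining hyperplanes and by the hyperplanes $\tau_k=\tau_l$. Over each open cell, the graphs have a fixed order, and the slope of $f$ in $x$ is constant in each region they delimit. The maximum is therefore attained on the same graph throughout the cell. (If there are no graphs, $f$ does not depend on $x$.) Hence $g$ is affine on the cell. Q.E.D.

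**Lemma 2** *If $g$ has creases in $\mathcal N$ and $(b^Tp)(b^Tq)\le0$ for all $b\in\mathcal N$, then $g$ satisfies (2).*

**Proof.** The gradient of $g$ is constant on cells. Across a wall it jumps by a multiple of the normal, with a sign fixed by concavity. The distributional Hessian is therefore $-\sum_k b_kb_k^T\nu_k$, where $b_k\in\mathcal N$ and the $\nu_k$ are nonnegative measures. Hence $p^T(\nabla^2g)q\ge0$. Mollify $g$, integrate over the parallelogram in (2), and pass to the limit. Q.E.D.

### Proof for Theorem 2 and Corollary 1

Take a Turing machine that starts at the left end of a blank one-way tape and never moves off that end. Whether such a machine halts is undecidable.

*Step 1: an equation for halting.* Use an alphabet $\{0,\dots,s-1\}$. The letter $0$ means "void", the letter $1$ means "wall", and the other letters are the tape symbols and the pairs (state, tape symbol). Let $F(a,a',a'')\ne0$ be the next content of a cell that holds $a'$ and has left and right neighbors $a,a''$. A wall always stays a wall, so a head that steps onto it is lost. On meaningless triples, give $F$ any nonzero value.

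Define $\Phi(a_1,a_2,a_3,a_4)$ by the first of these rules that applies.

- If $a_1$ is $0$ or contains the halting state, the value is $0$.
- If $a_3=0$, the value is (initial state, blank) when $a_1=1$, and blank otherwise.
- The value is $F(a_4,a_3,a_2)$.

For $k\ge1$, put $\sigma_i=0$ for $i<0$, $\sigma_0=1$, and

$$\sigma_i=\Phi(\sigma_{i-1},\sigma_{i-k},\sigma_{i-k-1},\sigma_{i-k-2}),\qquad i\ge1. \tag{7}$$

This sequence lists the successive configurations on $k$ cells, each preceded by a wall. It has no zero until the halting state appears, and it is zero afterwards. So the machine halts if and only if the sequence is eventually zero for some $k\ge1$.

Put $R=s^5$, $\mu=s^2+s^3R+s^4R^2$, and $y_k=1+sR+\mu R^k$ for $k\ge0$. Define the digit sets

$$\Delta_1=\{0,\dots,s-1\},\qquad \Delta_2=\Big\{\textstyle\sum_{l=0}^4a_ls^l:\ a_1,\dots,a_4\in\Delta_1,\ a_0=\Phi(a_1,a_2,a_3,a_4)\Big\}.$$

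Both contain $0$. Let $N_1$ and $N_2$ be the sets of nonnegative integers whose base-$R$ digits all lie in $\Delta_1$ and in $\Delta_2$, respectively.

For any $\alpha=\sum_i\sigma_iR^i\in N_1$, the product $\alpha y_k$ involves no carries. Its $i$th digit is

$$\sigma_i+s\sigma_{i-1}+s^2\sigma_{i-k}+s^3\sigma_{i-k-1}+s^4\sigma_{i-k-2}.$$

The lowest digit is $1$ exactly when $\sigma_0=1$ and $k\ge1$. The other digits all lie in $\Delta_2$ exactly when (7) holds. Hence the machine halts if and only if

$$\alpha y_k=R\zeta+1\qquad\text{for some }\alpha\in N_1,\ \zeta\in N_2,\ k\ge0. \tag{8}$$

*Step 2: the structure.* Write $u=t_6-t_7$ and $v=t_6+t_7$. Type I has the constraints

$$x_1\le t_2-d\,t_1+c_{1d}\quad(d\in\Delta_1),\qquad x_2\le t_3-d\,t_1+c_{2d}\quad(d\in\Delta_2),$$

and the next state

$$(Rt_1,\ x_1,\ x_2,\ Rt_4,\ t_5-(R-1)t_4,\ 0,\ 0)+\xi.$$

Type II has no constraints, and the next state

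$$(u,\ x_1,\ x_2,\ \mu x_1,\ u+v+Rx_2-y_0x_1,\ 0,\ 0)+\xi.$$

*Step 3: if (8) fails, the structure is supermodular.* Let $\mathcal N$ consist of the forms

$$t_1,\quad t_2-\alpha t_1,\quad t_3-\zeta t_1,\quad t_4,\quad t_5-(R^k-1)t_4,\quad at_6+a't_7,$$

where $\alpha\in N_1$, $\zeta\in N_2$, $k\ge0$ and $aa'\le0$. It contains all coordinate forms, and no member has two nonzero coefficients of the same sign. By Lemma 2, it suffices to show that both types preserve creases in $\mathcal N$. We apply Lemma 1 to $x_1$ and then to $x_2$.

For type I, the forms involving $x_1$ are $x_1-R\alpha t_1$ and $x_1-t_2+dt_1$. The creases of $r$ are the case $\alpha=0$. Cancelling $x_1$ gives a multiple of $t_1$ or of $t_2-(R\alpha+d)t_1$, and $R\alpha+d\in N_1$. The same argument applies to $x_2$. The form $t_5-(R^k-1)t_4$ becomes $t_5-(R^{k+1}-1)t_4$. The remaining forms are rescaled or vanish.

For type II, the forms before maximization are, up to scaling,

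$$u,\qquad x_1-\alpha u,\qquad x_2-\zeta u,\qquad u+v+Rx_2-y_kx_1.$$

Cancelling $x_1$ leaves $u$, $x_2-\zeta u$ and $v+Rx_2+(1-\alpha y_k)u$. Here two forms of the fourth kind give the case $\alpha=0$. Cancelling $x_2$ then leaves $u$ and

$$v+\delta u=(1+\delta)t_6+(1-\delta)t_7,\qquad \delta=R\zeta+1-\alpha y_k.$$

Since $\delta$ is a nonzero integer, $1-\delta^2\le0$. These forms belong to $\mathcal N$.

*Step 4: if (8) holds, a deterministic problem is not supermodular.* Take $\xi=0$ throughout. In a type I period, choose a digit from each of $\Delta_1,\Delta_2$. Give their constraints the constant $0$, and give all other constraints the constant $1$. Let $r(x)=K(x_1+x_2)$, where $K$ exceeds a Lipschitz constant of $\hat g$. For $t$ near $0$, the two chosen constraints bind at the optimum. A linear term in $h$ cancels the resulting reward.

Start from the value function $-|t_2|-|t_3|$. Apply such steps with the digits of $\alpha$ and $\zeta$, most significant first, padded with zeros to a common length greater than $k$. Add $-|t_5|$ through $h$ when $k$ steps remain. Near $0$, the result is

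$$-|t_2-\alpha t_1|-|t_3-\zeta t_1|-|t_5-(R^k-1)t_4|.$$

Now apply type II with zero rewards. Put $w_1=x_1-\alpha u$ and $w_2=x_2-\zeta u$. By (8), the objective near $0$ is

$$-|w_1|-|w_2|-|v+Rw_2-y_kw_1|.$$

Since $y_k\ge R\ge1$, this is maximized at $w=(v/y_k,0)$. For small $t$, that point is a local maximizer of the true objective, and hence a global one by concavity. Thus $g(t)=-|t_6+t_7|/y_k$ near $0$, which is not supermodular.

The structure is therefore supermodular exactly when the machine does not halt. This proves Theorem 2. Nonhalting machines cannot be enumerated, which proves Corollary 1. Q.E.D.

### Proof for Theorem 3

We use the following result of Conway (1972). Let $f(n)=a_jn$ for $n\equiv j\pmod N$, where the positive rationals $a_0,\dots,a_{N-1}$ make $f$ integer-valued. Given $f$ and a positive integer $n_0$, it is undecidable whether the orbit of $n_0$ reaches $1$.

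Put $R=N+2$, $W=R^{n_0}-R$, and $w_n=R^n-R^{f(n)}$ for $n\ge0$. We claim that the orbit reaches $1$ if and only if

$$\sum_{n\in S}w_n=W\qquad\text{for some finite set }S. \tag{9}$$

If the orbit reaches $1$, the points before its first visit give a telescoping sum.

Conversely, assume (9). Collect the powers of $R$ in $\sum_Sw_n-W$. Each integer has at most $N$ preimages under $f$, so every coefficient has absolute value less than $R$. All coefficients must therefore vanish:

$$\mathbf 1_{n\in S}-|S\cap f^{-1}(n)|=\mathbf 1_{n=n_0}-\mathbf 1_{n=1}.$$

If the orbit $O$ avoids $1$, these equations give $O\subseteq S$ by induction. Sum them over $O$. The left side is at most $0$ because $f(O)\subseteq O$, and the right side is $1$. This contradiction proves the claim.

The sequence $(w_n)$ satisfies the linear recurrence with characteristic polynomial $(X-R)\prod_j(X^N-R^{a_jN})$. Using its companion matrix $M$, we can compute integer vectors $\ell,v$ with $w_n=\ell^TM^nv$. Consider (3) with

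$$p=(1-W,\ v),\qquad q=(1+W,\ -v).$$

Let $\mathcal N$ consist of all forms in $z$ alone and the forms $b_S=t_0+\sum_{n\in S}\ell^TM^nz$ with $S$ finite. After substituting the next state into $b_S$, cancelling $x$ against $x$ or $x-\ell^Tz$ gives $b_{S+1}$ or $b_{(S+1)\cup\{0\}}$. Every other cancellation gives a form in $z$. By Lemma 1, all value functions have creases in $\mathcal N$.

A form in $z$ takes opposite values on $p$ and $q$. For $b_S$, the product of the two values is $1-(\sum_Sw_n-W)^2$. So if (9) fails, Lemma 2 shows that $p$ and $q$ are complements.

If (9) holds, start from $-|t_0|$ and select the binding constraint in each period as in Step 4 above. This gives a value function equal to $-|b_S|$ near $0$. Since $b_S(p)=b_S(q)=1$, it violates (2) at $t=-\varepsilon p$ with $\lambda=\mu=\varepsilon$ small. Q.E.D.

### Proof for Theorem 4

"S2→S1". The maximum in (4) is a succession of operations $f\mapsto\max_x\{r_j(x)+f(t+xC_j)\}$ over intervals. By Lemma 1, each preserves creases in $\mathcal E$. Lemma 2 gives S1.

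With nonnegative stocks, the feasible set is nonempty for every $t\ge0$. By Hoffman (1952), the distance to it is at most a constant times the constraint violation, and the constant does not depend on $t$. The constraint can therefore be replaced by subtracting a large multiple of $\sum_i(-(t+Cx)_i)^+$. By induction, each value function is the restriction to $\mathbb R^m_+$ of a function with creases in $\mathcal E$.

"S1→S3". The finite-horizon truncations of (5) are value functions, and they converge pointwise.

"S3→S2". Suppose S2 fails at $b$. After changing the sign of $b$ if necessary and rescaling $p,q$ by positive factors, we have $b^Tp=b^Tq=1$. Then $-(b^Tt)^+$ strictly violates (2) on $K_0=\{-p,\,0,\,q-p,\,q\}$. We approximate this function on $K_0$ by solutions of (5).

*The construction.* The vector $b$ has a finite binary derivation tree whose leaves are multiples of unit vectors. At an internal node $k$, the vector is $b_k=\mu_k(b'-b'')$, where $\mu_k>0$ and the children's vectors satisfy $a_k^Tb'=a_k^Tb''=1$ for a column $a_k$ of $C$. Number the internal nodes $1,\dots,N$, with parents before children.

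We attach to each node $v$ a function $\psi_v(t)=(b_v^Tt-c_v)^+$, starting with $(b^Tt)^+$ at the root. For $k=1,\dots,N$ in turn, put

$$\tau_k(t)=L_k-b''^Tt,\qquad \tau_k'(t)=L_k+c_k/\mu_k-b'^Tt,\qquad x_k=\min\{\tau_k,\tau_k'\}.$$

Then $\tau_k-x_k=\psi_k/\mu_k$. Choose $L_k$ so that $x_k\ge0$ on $K_{k-1}$. Attach $(-\tau_k)^+$ and $(-\tau_k')^+$ to the two children, and note that both vanish on $K_{k-1}$. Put

$$d_k=\max_{K_{k-1}}x_k,\qquad K_k=K_{k-1}+[0,d_k]a_k.$$

Translate the whole construction so that $K_N\subseteq\mathbb R^m_+$.

Let $M$ be large, and put $M_0=1$ and $M_k=M^{3^k}$ for $k\ge1$. Give the root the weight $w_v=1$, and give the children of node $k$ the weight $w_v=M_k$. Thus $w_k\le M_{k-1}$. Define

$$r_k=\frac{\gamma M_k}{2},\qquad \pi_k=\frac{(1-\gamma)\mu_kw_k}{r_k},\qquad h=-(1-\gamma)\sum_{\text{leaves }v}w_v\psi_v-\sum_k\pi_kr_k\tau_k.$$

The function $h$ is separable and concave. As $M\to\infty$, we have $\pi_kM_{k-1}=O(M_{k-1}^2/M_k)\to0$. In particular, $\pi_0=1-\sum_k\pi_k$ and $\rho=(1-\gamma)/(1-\gamma\pi_0)$ tend to $1$. With $U=-\sum_vw_v\psi_v$, summed over all nodes, we have

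$$h+\sum_k\pi_kr_kx_k=(1-\gamma)U. \tag{10}$$

*Upper bound.* Take $M$ large enough that $\rho\ge1/2$. Keeping only the children of $k$ in $U$ gives, for all $t$ and $x$,

$$r_kx+\gamma\rho U(t+xa_k)\le r_k\big[x-(x-\tau_k(t))^+-(x-\tau'_k(t))^+\big]\le r_kx_k(t).$$

By (10), the operator on the right of (5) maps $\rho U$ to a function at most $(1-\gamma+\gamma\pi_0\rho)U=\rho U$. This operator is monotone. Its iterates from $\rho U$ converge to $g$, because $U$ is Lipschitz and the moves are bounded. Hence $g\le\rho U$.

*Lower bound.* Start at $t\in K_0$. The *phase* is the largest event index seen so far, and is initially $0$. When an event $l$ exceeds the phase, use the level $x_l$ evaluated at the current state. Otherwise do nothing. In phase $k$ the state lies in $K_k$, so this policy is feasible.

By (10), the expected reward of a period that starts in phase $k$ is

$$(1-\gamma)U-\sum_{l\le k}\pi_lr_lx_l,$$

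evaluated at the current state. Let $k\ge1$. The functions attached to the children of a node $l>k$ vanish there, since $K_k\subseteq K_{l-1}$. Those of the children of $k$ vanish too, since the last move used the level $x_k$. All remaining coefficients are $O(M_{k-1})$, and the state lies in the fixed compact set $K_N$. So the expected reward is $O(M_{k-1})$.

After $s$ periods, the phase is $0$ with probability $\pi_0^s$, and is $k$ with probability at most $s\pi_k$. Therefore

$$g(t)\ge\sum_{s\ge0}(\gamma\pi_0)^s(1-\gamma)U(t)-O\Big(\sum_k\pi_kM_{k-1}\Big)=\rho U(t)-o(1).$$

Thus $g\to U$ on $K_0$. Only the root contributes to $U$ there, so (2) fails for large $M$. Both bounds remain valid when stocks must be nonnegative. Q.E.D.

### Proof for Theorem 5

Let $\bar{\mathcal E}$ be the topological closure of $\mathcal E$. By continuity, it is closed under eliminants. Every eliminant at $j$ lies in $H_j$, so we only need to show that $H_j\subseteq\bar{\mathcal E}$ for all $j$.

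**Case 1: $\operatorname{rank}(C)\ge3$.** We first find a stock that touches three linearly independent activities. Suppose that the activities at a given junction span only a plane $L$. By connectivity, some stock touches an activity in $L$ and one outside $L$. Its coordinate is a nonzero form on $L$, so it vanishes on at most one of the three or more activities in $L$. This stock is as required.

Let $z$ be the unit vector of that stock. Relabel and rescale so that $\alpha(b)=(C_1^Tb,C_2^Tb,C_3^Tb)$ is onto $\mathbb R^3$ and $\alpha(z)=(1,1,1)$. Call a subspace $U$ *full* if $U\cap H_j\subseteq\bar{\mathcal E}$ for $j=1,2,3$.

*A first full subspace.* Let $U_0$ be spanned by $z$ and two other unit vectors, chosen so that $\alpha$ is bijective on $U_0$. Let $u_j\in U_0$ satisfy $\alpha(u_j)=e_j$. Eliminating at activity 1 between $z$ and each of the other two vectors gives a basis of $U_0\cap H_1$. Eliminating between these at activity 2 gives $u_3\in\mathcal E$. Likewise $u_1,u_2\in\mathcal E$.

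For $\{j,k,l\}=\{1,2,3\}$, put $G_{jk}=\{\lambda:u_j+\lambda u_k\in\mathcal E\}$. This set contains $0$, and it contains $1$ because $z-u_l\in\mathcal E$. Eliminating at $k$ gives $-G_{jk}G_{kl}\subseteq G_{jl}$. Hence all six sets contain $-1$. It follows that they equal a single set $G$, which is closed under products and negation.

Exchanging $j$ and $k$ shows that $G$ is closed under inverses of nonzero elements. The identity $z-(u_1+\lambda u_2)=u_3+(1-\lambda)u_2$ shows that it is closed under $\lambda\mapsto1-\lambda$. So $G\supseteq\mathbb Q$, and $U_0$ is full.

*Enlarging a full subspace.* Let $U\supseteq U_0$ be full, and let $b\in\bar{\mathcal E}$ satisfy $\alpha(b)\ne0$. We show that $U+\mathbb Rb$ is full.

We use the following rule. Suppose $v\in\bar{\mathcal E}$ and $v'\in v+U$, with $\alpha_j(v')=0\ne\alpha_j(v)$ and $\alpha_l(v')=\alpha_l(v)$ for some $j,l$. Then $v-v'\in U\cap H_l$, and eliminating between $v$ and $v-v'$ at $j$ gives $v'\in\bar{\mathcal E}$.

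Starting from $b$, the rule gives a member of $b+U$ at which $\alpha$ has exactly one nonzero entry. Two more applications give all such members. For $s\ne0$, take one with $\alpha=(-s,0,0)$ and eliminate against $z$ at activity 1. This gives a member with $\alpha=(0,s,s)$. The rule now gives all members with $\alpha=(s',0,s)$, for any $s'$. By closedness, $(b+U)\cap H_2\subseteq\bar{\mathcal E}$. Symmetry and scaling prove the claim.

*Conclusion.* Let $U\supseteq U_0$ be a maximal full subspace, and suppose $U\ne\mathbb R^m$. By connectivity, some activity $j$ touches stocks $i,i'$ with $e_i\in U$ and $e_{i'}\notin U$. Since $U=(U\cap H_1)+(U\cap H_2)$, one of these two subspaces contains a vector $u$ with $C_j^Tu\ne0$ and $\alpha(u)\ne0$. Both $e_{i'}$ and its eliminant with $u$ at $j$ lie outside $U$, and $\alpha$ is nonzero on at least one of them. This contradicts maximality. Hence $H_1,H_2,H_3\subseteq\bar{\mathcal E}$.

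Any other column $C_j$ is independent of some two of $C_1,C_2,C_3$, say $C_1,C_2$. Given $w\in H_j$, choose $u\in H_1$ with $u-w\in H_2$ and $C_j^Tu=1$. The eliminant of $u$ and $u-w$ at $j$ is $w$.

**Case 2: $\operatorname{rank}(C)=2$.** Let $z$ be the unit vector of a junction that touches activities 1, 2 and 3. Let $Z=\ker C^T$, and let $U_0$ be a complement of $Z$ spanned by $z$ and another unit vector. Eliminating between these two vectors shows that each line $U_0\cap H_j$ lies in $\mathcal E$. Let $u_j$ span this line, scaled so that $u_1+u_2+u_3=0$. Put

$$T_j=\{w\in Z:u_j+w\in\bar{\mathcal E}\}.$$

This is a closed set containing $0$.

Suppose $v+w$ and $v'+w'$ lie in $\bar{\mathcal E}$, where $v,v'\in U_0$ are independent and $w,w'\in Z$. Eliminating at $j$ shows that

$$u_j=\lambda v+\lambda'v'\quad\Longrightarrow\quad\lambda w+\lambda'w'\in T_j. \tag{11}$$

In particular, $-T_j-T_k\subseteq T_l$ for $\{j,k,l\}=\{1,2,3\}$. So $T_1,T_2,T_3$ equal one closed additive group $T$.

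Write $z=\sum_{j=1}^3\beta_ju_j$. The $\beta_j$ are distinct, because $z$ is parallel to none of $u_1,u_2,u_3$. Relabel so that $\theta=(\beta_1-\beta_3)/(\beta_2-\beta_3)\in(0,1)$. Since $u_2=z/(\beta_2-\beta_3)-\theta u_1$, (11) gives $\theta T\subseteq T$. Thus $T$ contains $\mathbb Z\theta^kw$ for all $w\in T$ and $k\ge0$. Being closed, it is a subspace.

Write any unit vector as $v+w$, with $0\ne v\in U_0$ and $w\in Z$. Choose distinct $j,k\le3$ with $u_k$ not parallel to $v$. Applying (11) to $v+w$ and $u_k$ gives $w\in T$. These vectors $w$ span $Z$, so $T=Z$. Applying (11) with $v=u_1$ and $v'=u_2$ gives $T_j=Z$ for every $j$. Finally, the multiples of $u_j+Z$ are dense in $H_j$. Q.E.D.

### Proof for Theorem 6

Put $\nu(z)=e_1-C^Tz$. Then $\nu(y_j)=e_j$. Checking the generators shows that $\nu(\phi(z))=\kappa\nu(z)$ for every $\phi\in\Gamma$ of ratio $\kappa$. Hence $\nu$ vanishes on $Y_0$ and is a nonzero multiple of $e_j$ on $Y_j$. Also

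$$C^T(y-y')=\nu(y')-\nu(y). \tag{12}$$

Each $Y_j$, including $Y_0$, is invariant under $\Gamma$, and members of $\Gamma$ rescale differences. If $\phi$ has ratio $\kappa\neq1$ and fixed point $o$, then

$$\phi(y)-y=(1-\kappa)(o-y). \tag{13}$$

Let $\mathcal D$ be the set claimed to equal $\mathcal E$.

*We show $\mathcal E\subseteq\mathcal D$.* For an edge, $b_i=\phi_i(y_k)-y_j$. The other unit vectors are multiples of members of $Y_0-Y$ by the definition of $Y_0$. So $\mathcal D$ contains all unit vectors.

Consider a difference of two points of $Y$ that is not orthogonal to $C_j$. One of the points lies in $Y_j$, and we can move it to $y_j$ by a member of $\Gamma$. If $n\ge3$ and the other point also lies in $Y_j$, we replace that point using (13). Thus, for $n\ge3$, the difference is a multiple of $y-y_j$ with $y\in Y\setminus Y_j$. By (12), $C_j^T(y-y_j)=1$. The eliminant of $y-y_j$ and $y'-y_j$ is then $y-y'$, so $\mathcal D$ is closed under eliminants.

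For $n\le2$, a member of $\mathcal D$ that is not orthogonal to $C_j$ is a multiple of an edge vector $b_i$, or of $y-y_j$ with $y\in Y_0$. An eliminant of two edge vectors lies in $\mathcal E_1$. The calculation above puts the other eliminants in $\mathbb R(Y_0-Y)$.

*We show $\mathcal D\subseteq\mathcal E$.* For $y,y'\in Y$, write $y\sim y'$ if $y-y'\in\mathcal E$. This relation is symmetric and invariant under $\Gamma$. By (12), eliminating at $j\ge1$ gives

$$y\in Y_j,\quad y',y''\notin Y_j,\quad y'\sim y\sim y''\quad\Longrightarrow\quad y'\sim y''. \tag{14}$$

For each $\phi\in\Gamma$ and each edge $i$ from $j$ to $k$, *link* $\phi(y_j)$ with $\phi\phi_i(y_k)$. Linked points are related and lie in different sets $Y_l$. The links connect $Y\setminus Y_0$, because tree edges connect $\phi(y_1),\dots,\phi(y_n)$ and the $\phi_i$ generate $\Gamma$.

A point $\phi(y_j+b)$ in one of the orbits defining $Y_0$ is related to $\phi(y_j)$. By (14) along links, it is related to all of $Y\setminus Y_0$. By (14) again, any two such points are related. This settles $n\le2$.

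Let $n\ge3$. Applying (14) along tree paths gives $y_j\sim y_k$ for all $j,k$. Call $y$ *good* if $y\sim y_j$ for every $j\geq1$ with $y\notin Y_j$. By (14), one such $j$ suffices.

Suppose a good point $y$ is linked to $y'$. Choose $j\ge1$ with $y,y'\notin Y_j$. Then $y_j\sim y\sim y'$, so $y'$ is good by (14). Hence all of $Y\setminus Y_0$ is good.

Any two good points are related, by (14) through a $y_j$ such that $Y_j$ contains neither. In particular $\phi(y_1)\sim y_1$, so (13) shows that the fixed points are good too. Thus all points of $Y$ are good, and any two are related. Q.E.D.

### Proof for Corollary 2

If $p,q$ are independent, some $C_j$ lies outside their span. So some $b\in H_j$ has $b^Tp=b^Tq=1$. Theorems 4 and 5 give the first statement. They also give the second when there is a junction, since a lattice-matrix has none.

Suppose there is no junction, and use the rescaled columns. Reversing columns can make $C$ a lattice-matrix exactly when all $\kappa_i$ are positive. By Theorem 6 and (12), the vectors $C^Tb$ with $b\in\mathcal E$ and nonzero entries at both $j$ and $k$ are the nonzero multiples of $e_j-\kappa e_k$, where $\kappa$ ranges over the ratios of $\Gamma$. If all ratios are positive, every pair of distinct rescaled columns satisfies S2. Otherwise both signs occur for every pair. Q.E.D.

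### Proof for Theorem 7

Correctness follows from Theorems 4–6. The set $Q=\{b:(b^Tp)(b^Tq)>0\}$ is open, so we may replace any set being tested by its closure.

Step 2 examines polynomially many lines. In Step 3, $H_j$ misses $Q$ exactly when the orthogonal projections of $p$ and $q$ onto $H_j$ are linearly dependent and have a nonpositive inner product. It remains to implement Step 4.

*A finite representation.* Let $G$ be the multiplicative group generated by the $\kappa_i$. If $G=\{1\}$, put $o=0$. Otherwise let $o$ be the fixed point of a generator $\phi_*$ with ratio $\kappa_*\ne1$, chosen with $|\kappa_*|\ne1$ if $G$ is infinite. Write

$$\phi_i(z)=o+\kappa_i(z-o)+w_i.$$

Let $T$ be the additive group generated by the $w_i$ if $G$ is finite, and their linear span otherwise. In both cases $GT=T$. Every member of $\Gamma$ has the form $z\mapsto o+\kappa(z-o)+w$, with $\kappa\in G$ and $w\in T$.

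If $G$ is finite, $\Gamma$ contains the translations by the $w_i$, and hence all these maps. If $G$ is infinite, the commutator of $\phi_*$ and $\phi_i$ is the translation by $(\kappa_*-1)w_i$. Conjugating by powers of $\phi_*$ shows that the translations in $\Gamma$ are dense in $T$.

Consequently the orbit of $y$ is a dense subset of $o+G(y-o)+T$. When $G\ne\{1\}$, the fixed points form a dense subset of $o+\frac12T$. Up to scaling and closure, the differences in Theorem 6 therefore form polynomially many sets

$$v+Gv'+T',\qquad T'\in\{T,\tfrac12T\},$$

where $v,v'$ are rational and computable in polynomial time. We test each set after applying the map $P(b)=(b^Tp,b^Tq)$.

*Finite $G$.* Consider each of the at most two elements of $G$ in turn. The group $P(T')$ is a lattice in $\mathbb Q^2$, and the Hermite normal form gives a basis in polynomial time (Schrijver 1986). If its rank is 2, every coset meets the open positive quadrant. Otherwise we only need to check whether one of two computable open intervals contains an integer.

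*Infinite $G$.* Now $P(T')$ is a subspace. The real numbers $\kappa$ for which $v+\kappa v'+T'$ meets $Q$ form a union of at most two computable open intervals, with rational or infinite endpoints. We must test whether $G$ meets such an interval.

The positive part $G_+$ is generated by the positive $\kappa_i$ and the products of two negative ones, squares included. If $G$ has negative elements, they form one coset of $G_+$. So it suffices to test $G_+$ against a nonempty interval $(a,a')\subseteq(0,\infty)$. If $a=0$ or $a'=\infty$, the answer is yes.

Otherwise, factor the numerators and denominators of the generators over a pairwise coprime base. This takes polynomial time (Bach et al. 1993). If the exponent vectors have rank at least 2, then $G_+$ is not cyclic, so it is dense in $(0,\infty)$. If they have rank 1, a gcd computation gives a rational $\kappa_0>1$ of polynomial size with $G_+=\kappa_0^{\mathbb Z}$.

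The least integer $k$ with $\kappa_0^k>a$ has polynomially many bits. Find it by binary search, and test whether $\kappa_0^k<a'$. Each test compares two products of at most two powers of positive integers, with bases and exponents in binary. For a fixed number of powers, such comparisons take polynomial time, by lower bounds for linear forms in logarithms (Etessami et al. 2014). Q.E.D.

### Proof for Theorem 8

In the first case, connectivity implies that the common bill of materials $a$ is strictly positive. The multiples of the vectors $e_i$ and $e_i/a_i-e_k/a_k$ are closed under eliminants at $a$ and at each unit vector. Theorem 4 gives supermodularity.

Otherwise, by connectivity, some component belongs to two nonproportional multi-component bills of materials. It can also be ordered, so it is a junction. Since $\operatorname{rank}(C)=m\ge3$, Corollary 2 applies.

Now suppose that each component is also sold alone, so that $\mathcal E(-A)=\mathcal E(C)$. Theorem 4 gives a stationary counterexample on $\mathbb R^m_+$ that uses only sales. We convert it into model (6).

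First, take an affine function $l$. Adding $(1-\gamma)l$ to $h$ and subtracting $\gamma(\nabla l)^Ta_k$ from each $r_k$ adds $l$ to $g$, which does not affect (2). We may therefore assume that

$$h(t)=\sum_s\theta_s\min\{t_{i_s},\delta_s\}\quad\text{on }\mathbb R^m_+,\qquad \theta_s,\delta_s>0.$$

Then $g$ is bounded.

Next, replace each term of $h$ by a new event: a demand for $\delta_s$ units of component $i_s$ at the price $\theta_s/\eta$. Give this event the probability $\eta$, taken from $\pi_0$. The old and new operators, applied to $g$, differ uniformly by $O(\eta)$. Since they are contractions, their fixed points also differ by $O(\eta)$. The violation persists for small $\eta$.

The new value function is nondecreasing. Sales at negative prices are therefore never useful, and we replace those events by zero demand.

Finally, let $c_i$ be the largest price per unit of component $i$ among the events that use it. Induction over value iteration gives $g(t+\delta e_i)-g(t)\le c_i\delta$ for $\delta\ge0$: at $t$, copy the optimal sale at $t+\delta e_i$, reducing it only as far as feasibility requires. With ordering costs $c_i$, ordering has no benefit. Hence $g$ solves (6). Q.E.D.
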